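# The Price of Not Overshooting in Learning-Rate-Free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate-free methods such as Prodigy grow an estimate of the distance $D$ to the solution from a small value $d_0$. They never travel much farther than $D$, and their rate loses a factor $\sqrt{\log(D/d_0)}$. Whether this caution forces the loss was left open for runs longer than about $\log(D/d_0)$ steps. We determine the cost of staying within distance $cD$ of the starting point. For Lipschitz convex–concave games, the optimal error of a deterministic method after $n\gtrsim\log(D/d_0)$ gradients is

$$\Theta\!\left(\frac{GD}{\sqrt n}\Big(1+\frac{\sqrt{\log(D/d_0)}}{c}\Big)\right)\qquad\text{for every }c\ge2 .$$

Prodigy is optimal at one end of this curve, and a new method attains the rest. For convex minimization and every fixed $c>1$, we find the optimal complexity as a function of the accuracy, the noise level, the failure probability $\beta$ and $D/d_0$. The logarithm is additive with exact gradients, while noise forces the product $\log(D/d_0)\log(1/\beta)$. The lower bounds also apply to methods that query anywhere, if the oracle is reliable only within distance $cD$.

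## 1 Introduction

The step size of a subgradient method should be proportional to the distance $D$ from the starting point to a solution. With that choice, $n$ gradients of norm at most $G$ give error $O(GD/\sqrt n)$, both for convex minimization and for convex–concave games. Since $D$ is rarely known, a learning-rate-free method has to find it during the run.

One way is to search over scales, as in the bisection of Carmon and Hinder (2022). This costs only a doubly logarithmic factor, but it tries scales far above $D$. The other way is to approach $D$ from below, as D-Adaptation (Defazio and Mishchenko, 2023) and Prodigy (Mishchenko and Defazio, 2024) do. From an initial estimate $d_0\le D$, Prodigy obtains error

$$O\Big(GD\sqrt{m/n}\Big),\qquad m=\log_{2+}(D/d_0),\quad \log_{2+}(\cdot)=1+\log_2(\cdot).$$

Mishchenko and Defazio argue for the second approach because gradient bounds in machine learning hold only locally, so overshooting can make training diverge. They support the factor $\sqrt m$ with a lower bound for methods whose iterates grow at most exponentially. That bound applies when $n$ is about $m$, before the iterates can reach the solution, and they leave larger $n$ as an open problem.

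We study the question behind that problem: how much speed must a method give up in order never to overshoot? We measure overshoot by the smallest $c$ such that all queries stay within distance $cD$ of the start. The answer differs between games, exact minimization and noisy minimization. The table gives the optimal number of oracle calls for error $\varepsilon D$, up to constants, when $\varepsilon\le G/3$.

| Problem | Overshoot | Optimal number of calls |
|---|---|---|
| Games, exact gradients, deterministic methods, $m\le G^2/\varepsilon^2$ | every $c\ge2$ | $\dfrac{G^2}{\varepsilon^2}\Big(1+\dfrac m{c^2}\Big)$ |
| Minimization, exact gradients | fixed $c>1$ | $\dfrac{G^2}{\varepsilon^2}+m$ |
| Minimization, noise $\sigma\ge12\varepsilon$, failure probability $\beta$ | fixed $c>1$ | $\dfrac{G^2}{\varepsilon^2}+\dfrac{\sigma^2}{\varepsilon^2}\,m\log\dfrac1\beta$ |

### Contributions

- For games, we prove a lower bound that holds at every horizon. It shows that no deterministic method with constant overshoot improves on Prodigy's rate.
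- We match this bound for every $c\ge2$. Overshoot of order $\sqrt m$ is necessary and sufficient to recover the rate of a tuned method.
- For exact minimization, we attain the tuned rate with overshoot arbitrarily close to $1$, using gradients only. Nonsmooth games and nonsmooth minimization, which have the same complexity when $D$ is known, are therefore separated.
- For noisy minimization, we prove matching upper and lower bounds, valid for randomized methods. With constant overshoot, $\log(D/d_0)$ cannot be reduced to $\log\log(D/d_0)$, even at constant success probability.

## 2 Two-Hypothesis Approach

We start from $x_0=0$ and use Euclidean norms. Write $\Pi_r$ for projection onto the ball of radius $r$ around $0$. The letter $C$ denotes absolute constants, and $C_c$ denotes constants that depend only on $c$.

A *game* is a real function $\Phi(x',x'')$ that is convex in $x'$ and concave in $x''$. A *gradient* at $x=(x',x'')$ is a vector $g=(g',-g'')$, where $g'$ is a subgradient in $x'$ and $g''$ is a supergradient in $x''$. Minimizing a convex $f$ is the case with no second player.

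**Assumption 1.** A saddle point exists. The one nearest to the origin, $x_*$, has norm $D\ge d_0$.

Put $\Delta(x,u)=\Phi(x',u'')-\Phi(u',x'')$. This function is convex in $x$, and for every gradient $g$ at $x$,

$$\Delta(x,u)=-\Delta(u,x),\qquad \Delta(x,u)\le\langle g,x-u\rangle,\qquad \Delta(x,x_*)\ge0. \tag{1}$$

We measure error by the restricted duality gap, $\operatorname{gap}(x)=\sup_{\|u\|\le2D}\Delta(x,u)$. For minimization it equals $f(x)-f_*$.

**Definition 1.** An oracle is *$c$-local* if, at every $x$ with $\|x\|\le cD$, it returns $\Phi(x)$ and a gradient of norm at most $G$. Elsewhere it may return anything. A method is *$c$-safe* if all its queries and its output satisfy $\|x\|\le cD$.

Before a safe method enlarges its search region, it must rule out a nearby solution. The direct way is to solve the problem again at each of the $m$ scales. We avoid most of this work by tracking two hypotheses at once.

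Let $b\le D$ be the current certified lower bound. The first hypothesis is that $\|x_*\|\le2b$, and a point $p$ estimates where such a solution would be. The second is that the solution lies at distance $r$ in direction $w$ from the current approximate solution $y$. Each gradient updates one of the two.

Only $p$ is restarted when $b$ doubles. Queries at distance $\kappa b$ test $p$ with a margin $\kappa$ times larger than queries at distance $b$, so the first hypothesis is refuted in $\kappa^2$ times fewer steps. Moreover, $y$ is already accurate, so the losses that drive $r$ can be kept of order $\varepsilon$ rather than $G$. This makes the cost of learning $r$ additive.

**Algorithm 1** (one stage for games, $c\ge243$)

**Input:** $y$, $d$, $\varepsilon$. Set
$$\alpha=\frac{\varepsilon}{120},\quad B=6\varepsilon,\quad H=2G,\quad \kappa=\min\Big\{c-3,\frac{240G}{\varepsilon}\Big\},\quad M=\Big\lceil\frac{16H^2}{\alpha^2\kappa^2}\Big\rceil .$$
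Initialize $w=p=0$, $r=d$ and $j=T=0$. Repeat steps 1–4 until $T\ge\big(H^2+B^2(\log\kappa+j)\big)/\alpha^2$.

1. Set $b=2^jd$, $\bar r=\kappa b$ and $\theta=r/\bar r$.
2. Query a gradient $g$ at $x=(1-\theta)y+\theta p+rw$. Put $\tilde g=g+\frac\varepsilon2\frac{x}{\|x\|}$, with $0/0=0$.
3. If $\langle\tilde g,x-p\rangle<-\alpha\bar r$, call the step a *strike* and set $p\leftarrow\Pi_{2b}\big(p-\frac{\alpha\bar r}{2H^2}\tilde g\big)$. At the $M$-th strike with the current $j$, set $j\leftarrow j+1$ and $p\leftarrow0$.
4. Otherwise call the step *regular*. Put $\ell=\langle\tilde g,x-y\rangle/r$ and $\omega=B/\max\{B,\ell\}$, and update
$$w\leftarrow\Pi_1\Big(w-\frac{\alpha\omega}{H^2}\tilde g\Big),\qquad r\leftarrow\operatorname{clip}_{[d,\bar r]}\Big(r\Big(1-\frac{\alpha\omega\ell}{B^2}\Big)\Big),\qquad T\leftarrow T+1 .$$

**Return** the $\omega$-weighted average $y^+$ of the regular queries, and $d^+=\max\{2^jd,\|y^+\|/3\}$.

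The full method starts from $(y,d)=(0,d_0)$ and runs stages with $\varepsilon=G,G/2,G/4,\dots$. Its output at any time is the latest $y$. For $2\le c<243$, a plain restart scheme suffices (Appendix A.4).

**Theorem 1.** *For every $c\ge2$ there is a deterministic $c$-safe method, given only $d_0$, $G$ and $c$, whose output after any $n\ge Cm$ calls to a $c$-local oracle satisfies*
$$\operatorname{gap}(\hat x_n)\le C\,\frac{GD}{\sqrt n}\Big(1+\frac{\sqrt m}{c}\Big).$$
*The method uses no function values and stores a constant number of vectors.*

The proof follows one invariant from stage to stage. Call $(y,d)$ an *$\varepsilon$-anchor* if $d\le D$, $\|y\|\le3d$, and

$$\Delta(y,u)+\varepsilon\|y\|\le2\varepsilon\|u\|+\varepsilon d\qquad\text{for all }u. \tag{2}$$

An $\varepsilon$-anchor has $\operatorname{gap}(y)\le5\varepsilon D$.

**Lemma 1.** *Let $c\ge243$ and $\varepsilon\le G$. Started from an $\varepsilon$-anchor, Algorithm 1 is $c$-safe and returns an $(\varepsilon/2)$-anchor. Its number of calls is at most*
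$$C\Big(\frac{G^2}{\varepsilon^2}+\Big(1+\frac{G^2}{c^2\varepsilon^2}\Big)\log_2\frac{d^+}{d}\Big).$$

## 3 Lower Complexity Bounds for Local Oracles

Our lower bound puts no restriction on the form of the updates or the location of the queries. The method may use function values, and it may know $n$ and a bound $\rho$ on $D/d_0$. We require only that its output lie in the region where the oracle is reliable.

**Theorem 2.** *Let $c>1$, $n\ge1$ and $J=\lfloor\log_2(\rho/(2c))\rfloor\ge1$. For every deterministic method making $n$ calls, there are a $G$-Lipschitz game on $\mathbb R\times\mathbb R^{2n}$ with $d_0\le D\le\rho d_0$ and a $c$-local oracle such that either $\|\hat x\|>cD$ or*
$$\operatorname{gap}(\hat x)\ge\frac{GD}{2\sqrt2}\,\min\Big\{1,\ \frac3{4c}\sqrt{\frac Jn}\Big\}.$$

A safe method never sees the unreliable answers. Hence the same inequality holds for $c$-safe methods with an oracle that is reliable everywhere.

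In the construction, the minimizing player sees a gentle slope that continues for a long distance. In a minimization problem, progress along this slope is evidence that the solution is far away. In a game, the opponent may have a short move that cancels the progress. We show that excluding such a move takes, on average, order $G^2/(c^2\varepsilon^2)$ new queries per scale.

**Corollary 1.** *Let $c\ge2$, $\rho\ge1$ and $n\ge C\log_{2+}\rho$. Over games of arbitrary dimension with $d_0\le D\le\rho d_0$, the best worst-case value of $\operatorname{gap}(\hat x)/(GD)$ for deterministic $c$-safe methods with $n$ calls is*
$$\Theta\Big(\frac1{\sqrt n}\Big(1+\frac{\sqrt{\log_{2+}\rho}}{c}\Big)\Big),$$
*with absolute constants. The same holds for all deterministic methods with a $c$-local oracle, if an output with $\|\hat x\|>cD$ counts as infinite error.*

The Dual Averaging version of Prodigy is $3$-safe, and its rate extends to games (Appendix A.7). Corollary 1 therefore shows that it is optimal for its overshoot, for every $n\ge C\log_{2+}\rho$.

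## 4 Related Work

Distance adaptation is the closest line of work. Our certificates that $D$ is large rest on the inequality $\langle g,x-x_*\rangle\ge0$, as those of D-Adaptation and Prodigy do. T-DoG (Ivgi et al., 2023) stays within distance $3D$ with high probability and was designed for locally bounded gradients. Its error bound has factors $\log(D/d_0)$ and $\log(1/\beta)$ outside the square root, and a further logarithm of the horizon. Unlike our methods, it needs no gradient bound. DADA (Moshtaghifar et al., 2025) also has bounded iterates and pays $\log^2(D/d_0)$ in complexity.

Coin betting gives a square-root logarithmic factor through online learning, and Liu and Orabona (2022) apply it to games. We borrow the separation of direction and magnitude from Cutkosky and Orabona (2018). Our update of $r$ is a wealth update with a fixed betting fraction. Regularization toward the starting point was used to stabilize saddle-point iterations by Neu and Okolo (2024). The analysis of strikes is the perceptron argument of Novikoff (1962).

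For minimization, faster rates are known. The bisection of Carmon and Hinder (2022) loses only doubly logarithmic factors in $D/d_0$, also under noise. Jiang et al. (2026) reach the tuned order of complexity without knowing $D$ or the target accuracy. Their bundle-level method uses exact function values and also reuses work across scales. The absence of a multiplicative logarithm in exact minimization is thus not new in itself. Section 5 obtains it from gradients alone, with overshoot close to $1$ and optimal behavior under noise.

Carmon and Hinder (2024) prove stochastic lower bounds with a factor $\sqrt{\log\rho}$ for expected error and $\sqrt{\log\log\rho}$ at constant probability. The second comes from noisy binary search over geometrically spaced scales. Our noisy construction uses such scales too, but locality removes the information that makes binary search possible. Our game construction starts from the resisting oracle of Nemirovski and Yudin (1983). We know of no earlier trade-off between overshoot and convergence rate.

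## 5 Deriving a Safe Method for Minimization

We now minimize a convex $f$ and allow noise.

**Assumption 2.** At a query with $\|x_t\|\le cD$, the oracle returns only $\hat g_t=g_t+\xi_t$. Here $g_t\in\partial f(x_t)$, $\|g_t\|\le G$, $\|\xi_t\|\le\sigma$, and $\xi_t$ has mean zero given the past. Elsewhere its answers are arbitrary.

Call $y$ *$(\varepsilon,d)$-good* if $\Delta(y,u)\le\varepsilon\max\{\|u\|,d\}$ for all $u$. If also $d\le D$, then $f(y)-f_*\le\varepsilon D$. Every subgradient $g$ at every point $x$ then gives

$$D\ \ge\ \frac{f(y)-f(x)}{\varepsilon}\ \ge\ \frac{\langle g,y-x\rangle}{\varepsilon}.$$

So a single gradient can certify a new scale. This argument compares $x$ with $y$ through the common value $f_*$, which is not possible in a game.

The method has two subroutines. Both use parameters $\eta\in(0,\frac12]$ and $L\ge1$, and set
$$\alpha=\frac{\eta\varepsilon}{24},\qquad H=G+\sigma,\qquad N=\Big\lceil\frac{H^2+\sigma^2L}{\alpha^2}\Big\rceil,$$
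where $\varepsilon$ is the subroutine's argument. Both update a direction by $w_1=0$ and $w_{t+1}=\Pi_1(w_t-\alpha\hat g_t/H^2)$.

**Algorithm 2:** $\mathrm{Probe}(d,\varepsilon)$

1. Query $x_t=(1+2\eta)d\,w_t$ for $t=1,\dots,N$. Let $\bar x$ and $\bar g$ be the averages of $x_t$ and $\hat g_t$.
2. If $\|\bar g\|\le\varepsilon/2$, return $\bar x$. Otherwise return "grow".

**Algorithm 3:** $\mathrm{Sprint}(y,d,\varepsilon)$

Set $\tau=(1-7\eta)\varepsilon$, $\Lambda=\sigma^2L/(\eta\varepsilon)$ and $M=(\Lambda+\sigma+8\eta\varepsilon)/(\eta\varepsilon)$. Initialize $r=d$ and $S=j=0$. For $t=1,2,\dots$:

1. Query $x_t=y+rw_t$ and set $S\leftarrow S-\langle\hat g_t,w_t\rangle-\tau$.
2. If $S>\Lambda$, set $r\leftarrow(1+\eta)r$, $S\leftarrow0$ and $j\leftarrow j+1$.
3. If $t\ge N+(j+1)M$, return $r$.

Probe is the usual distance certificate and costs $N$ calls per scale. Sprint keeps its direction when $r$ grows and costs only $M$ calls per scale. Without noise, $M=8$.

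**Algorithm 4** (safe minimization)

**Input:** $d_0,G,\sigma,c,\varepsilon,\beta$. Set $\eta=\min\{\frac1{80},\frac{c-1}{11}\}$, $J=\lceil\log_{1+\eta}(2/\eta)\rceil$ and $\varepsilon_k=(1-\eta)^kG$. Let $K$ be the first index with $\varepsilon_K\le\varepsilon$. Initialize $y=0$ and $d=d_0$. For stages $k=0,\dots,K-1$, with $L=L_k=\log(10J/\beta)+K-k$:

1. Call $\mathrm{Probe}(d,\varepsilon_{k+1})$ up to $J$ times. After each "grow", set $d\leftarrow(1+\eta)d$. If a point is returned, store it in $y$ and end the stage.
2. Set $r=\mathrm{Sprint}(y,d,\varepsilon_k)$ and $d\leftarrow\max\{d,r/2\}$.
3. Perform step 1 once more, then end the stage.

**Return** $y$.

**Theorem 3.** *Let $c>1$, $\varepsilon\le G$ and $\beta\le1/8$. Under Assumptions 1 and 2, with probability at least $1-\beta$, Algorithm 4 stays in the ball of radius $cD$, returns $y$ with $f(y)-f_*\le\varepsilon D$, and makes at most*
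$$C_c\left(\frac{G^2}{\varepsilon^2}+\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac1\beta\Big)\log_{2+}\frac D{d_0}\right)$$
*calls. For $\sigma=0$ it can run indefinitely without $\varepsilon$ or $\beta$, and $f(y)-f_*\le C_cGD/\sqrt n$ after every $n\ge C_cm$ calls.*

The radii in Algorithm 4 grow by a factor of at most $1+\eta$ per call, so it is exponentially bounded in the sense of Mishchenko and Defazio. Their lower bound therefore has no extension to large $n$ for exact minimization. Under noise, safe methods do pay the logarithm at every accuracy.

**Theorem 4.** *Let $c>1$, $\rho\ge1$, $\varepsilon\le G/3$ and $\beta\le1/8$, and let $\sigma=0$ or $\sigma\ge12\varepsilon$. Suppose a possibly randomized method makes at most $n$ calls. Suppose that, on every problem with $d_0\le D\le\rho d_0$ satisfying Assumption 2, its output has $\|\hat x\|\le cD$ and $f(\hat x)-f_*\le\varepsilon D$ with probability at least $1-\beta$. Then*
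$$n\ge\frac1C\left(\frac{G^2}{\varepsilon^2}+\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac1\beta\Big)\Big\lfloor\frac{\log\rho}{\log(2c)}\Big\rfloor\right).$$

For each fixed $c>1$, Theorems 3 and 4 match in all the other parameters.

## 6 Conclusion

Refusing to overshoot costs an additive logarithm in exact minimization and a multiplicative logarithm under noise. In games it costs a factor $1+\log(D/d_0)/c^2$ in oracle calls, which places Prodigy at the cautious end of an optimal curve.

The lower bound for games covers deterministic methods only, and we do not know whether randomization helps there. For minimization we have not determined the dependence on $c$. Our methods take $G$ and $\sigma$ as inputs, their constants are large, and we have not tested them empirically.

## Appendix A: Analysis of the Algorithms

### A.1 Useful propositions

Both propositions are standard.

**Proposition 1.** *If $\|h_t\|\le H$, $w_1=0$ and $w_{t+1}=\Pi_1(w_t-\alpha h_t/H^2)$, then for all $\|w_*\|\le1$,*
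$$\sum_{t=1}^T\langle h_t,w_t-w_*\rangle\le\frac{H^2}{2\alpha}+\frac{\alpha T}2 .$$
*The right side is at most $\alpha T$ when $T\ge H^2/\alpha^2$.*

*Proof.* Sum the inequalities $\|w_{t+1}-w_*\|^2\le\|w_t-w_*\|^2-\frac{2\alpha}{H^2}\langle h_t,w_t-w_*\rangle+\frac{\alpha^2}{H^2}$. ∎

**Proposition 2.** *Let $\xi_t$ be martingale differences with $\|\xi_t\|\le\sigma\le H$. Let $w_t$ be predictable with $\|w_t\|\le1$, and let $\alpha,L>0$.*

*(a) With probability at least $1-e^{-L}$, for all $T$, $\sum_{t\le T}\langle\xi_t,w_t\rangle\le\alpha T+\sigma^2L/(2\alpha)$.*

*(b) With probability at least $1-3e^{-L}$, for all $T\ge(H^2+\sigma^2L)/\alpha^2$,*
$$\Big|\sum_{t\le T}\langle\xi_t,w_t\rangle\Big|\le2\alpha T,\qquad\Big\|\sum_{t\le T}\xi_t\Big\|\le3\alpha T .$$

*For $\sigma=0$ both statements hold surely.*

*Proof.* By Hoeffding's lemma, $\exp\big(\lambda\sum_{t\le T}\langle\xi_t,w_t\rangle-\lambda^2\sigma^2T/2\big)$ is a supermartingale. Ville's inequality with $\lambda=2\alpha/\sigma^2$ gives (a).

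For (b) we use an auxiliary sequence, following Nemirovski et al. (2009). Let $v_t$ be the iterates of Proposition 1 for $h_t=-\xi_t$. Then $\|\sum\xi_t\|\le\sum\langle\xi_t,v_t\rangle+\alpha T$. Apply (a) to $w_t$, $-w_t$ and $v_t$. ∎

When we apply Proposition 2 to a subroutine, we condition on the history before the call. We set $\xi_t=0$ once the subroutine has ended or left the ball of radius $cD$.

### A.2 Proof of Lemma 1

The vector $\tilde g$ adds a subgradient of $\frac\varepsilon2\|\cdot\|$ to $g$. By (1), at every query within distance $cD$,

$$\|\tilde g\|\le H,\qquad \Delta(x,u)+\tfrac\varepsilon2\big(\|x\|-\|u\|\big)\le\langle\tilde g,x-u\rangle\quad\text{for all }u. \tag{3}$$

Also $\kappa\ge240$, so $\alpha\kappa\ge2\varepsilon$.

**Step 1: safety.** We show by induction that $b\le D$. While this holds, each query satisfies
$$\|x\|\le\max\{\|y\|,\|p\|\}+r\le(3+\kappa)b\le cD .$$

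Suppose $D\le2b$. Then (1) and (3) give $\langle\tilde g,x-x_*\rangle\ge-\varepsilon b$. At a strike it follows that
$$\langle\tilde g,p-x_*\rangle>\alpha\bar r-\varepsilon b\ge\alpha\bar r/2 .$$
The point $x_*$ lies in the ball onto which $p$ is projected. So the strike decreases $\|p-x_*\|^2$ by more than $\alpha^2\bar r^2/(4H^2)$. This squared distance starts at $D^2\le4b^2$, and $M$ strikes would make it negative. Hence $M$ strikes imply $D>2b$, and doubling preserves $b\le D$.

**Step 2: number of calls.** By Step 1, $j$ is bounded, so the stage ends. From now on $j$ denotes its final value, and $j\le\log_2(d^+/d)$. There are at most $(j+1)M$ strikes, and $M\le C(1+G^2/(c^2\varepsilon^2))$. The number of regular steps is
$$T\le1+\frac{H^2+B^2(\log\kappa+j)}{\alpha^2}\le C\Big(\frac{G^2}{\varepsilon^2}+j\Big),$$
because $\kappa\le240G/\varepsilon$. This proves the bound on calls.

**Step 3: two inequalities for a regular step.** We have $\|x-y\|\le r+5\theta b=r(1+5/\kappa)\le4r/3$. Use (3) with $u=y$, then antisymmetry and (2) with $u=x$:
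$$\langle\tilde g,x-y\rangle\ge\tfrac\varepsilon2\|y\|-\tfrac{3\varepsilon}2\|x\|-\varepsilon d\ge-\varepsilon\|y\|-\tfrac{3\varepsilon}2\|x-y\|-\varepsilon d\ge-4\varepsilon d-2\varepsilon r .$$
Since $r\ge d$, this gives $\ell\ge-B$, and hence

$$|\omega\ell|\le B. \tag{4}$$

Next, $rw=(1-\theta)(x-y)+\theta(x-p)$. A regular step has $\langle\tilde g,x-p\rangle\ge-\alpha\bar r$, and $\theta\bar r=r$. Therefore

$$\langle\tilde g,w\rangle\ge(1-\theta)\ell-\alpha. \tag{5}$$

**Step 4: weighted regret.** All sums below run over regular steps. Fix $u$ and put
$$R=\|u\|+3d,\qquad w_*=\frac{u-y}R,\qquad q=\frac rR+\theta .$$
Then $\|w_*\|\le1$, and (5) gives

$$\frac{\langle\tilde g,x-u\rangle}R=\frac rR\,\ell-\langle\tilde g,w_*\rangle\le(q-1)\ell+\alpha+\langle\tilde g,w-w_*\rangle. \tag{6}$$

Write $q=r/R'$ with $R'=(1/R+1/\bar r)^{-1}$. Since $R\ge3d$ and $\bar r\ge240d$, we have $R'\in[d,\bar r]$. Thus $R'$ is an admissible radius however large $u$ is.

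Consider the potential $\psi(q)=q-1-\log q\ge0$. Initially $q\in[1/\kappa,1]$, so $\psi\le\log\kappa$. When $\bar r$ doubles, $q$ decreases by a factor of at most $2$, so $\psi$ increases by at most $\log2$. Other strikes do not change $q$.

A regular step first multiplies $q$ by $1-z$, where $z=\alpha\omega\ell/B^2$. By (4), $|z|\le\alpha/B\le1/2$, so $-\log(1-z)\le z+z^2$ and
$$\psi\big(q(1-z)\big)-\psi(q)\le-z(q-1)+z^2 .$$
Clipping then moves $r$ toward $R'$, which cannot increase $\psi$. Summing gives
$$\sum(q-1)\omega\ell\le\frac{B^2}\alpha(\log\kappa+j)+\alpha T .$$
Multiply (6) by $\omega\le1$, sum, and apply Proposition 1 to the vectors $\omega\tilde g$. With the stopping rule, this yields

$$\frac1R\sum\omega\langle\tilde g,x-u\rangle\le\frac{B^2(\log\kappa+j)+H^2/2}{\alpha}+\frac52\alpha T\le4\alpha T. \tag{7}$$

**Step 5: total weight.** Let $n_0$ count the regular steps with $\omega=1$. The other regular steps have $\omega\ell=B$. Among them, let $n_1$ count those with $\theta\le1/2$ and $n_2$ those with $\theta>1/2$.

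By (5) and Proposition 1 with comparator $0$, we have $\sum(1-\theta)\omega\ell\le2\alpha T$. The left side is at least $Bn_1/2-Bn_0$. So $n_1\le2n_0+4\alpha T/B$.

A step counted by $n_2$ has $r>120d$. It is not clipped, and it lowers $\log r$ by at least $\alpha/B$. Only steps counted by $n_0$ can raise $\log r$, each by at most $\alpha/B$. Since $r$ never falls below its initial value, $n_2\le n_0$.

Together these give $T\le4n_0+T/180$, so $\sum\omega\ge n_0\ge T/5$.

**Step 6: the new anchor.** Divide (7) by $\sum\omega$, and use (3) and convexity in $x$:
$$\Delta(y^+,u)+\tfrac\varepsilon2\big(\|y^+\|-\|u\|\big)\le20\alpha R\le\tfrac\varepsilon2\big(\|u\|+d\big).$$
This is (2) with $\varepsilon/2$, and it remains true when $d$ is raised to $d^+$. Taking $u=x_*$ gives $\|y^+\|\le2D+d\le3D$. With Step 1, this shows $d^+\le D$. Finally, $\|y^+\|\le3d^+$ by definition. ∎

### A.3 Probe analysis

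**Lemma 2.** *Let $d\le D$ and $1+2\eta\le c$. With probability at least $1-3e^{-L}$, and surely if $\sigma=0$, the following holds. A point returned by $\mathrm{Probe}(d,\varepsilon)$ is $(\varepsilon,d)$-good, and the answer "grow" implies $D>(1+\eta)d$. This applies to games as well as to minimization.*

*Proof.* Put $R=(1+2\eta)d\le2d$. All queries have norm at most $R\le cD$. Proposition 1 gives $\frac1N\sum\langle\hat g_t,w_t\rangle\le\alpha-\|\bar g\|$. On the event of Proposition 2(b), for all $u$,
$$\Delta(\bar x,u)\le\frac1N\sum_t\langle g_t,x_t-u\rangle\le\|\bar g\|\big(\|u\|-R\big)+3\alpha\big(R+\|u\|\big).$$

If $\|\bar g\|\le\varepsilon/2$, the right side is at most $(\varepsilon/2+9\alpha)\max\{\|u\|,d\}$, and $\bar x$ is good.

If $\|\bar g\|>\varepsilon/2$ and $D\le(1+\eta)d$, then $u=x_*$ gives $\Delta(\bar x,x_*)<-\eta\varepsilon d/2+12\alpha d=0$. This contradicts (1). ∎

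### A.4 Proof of Theorem 1

Let $c\ge243$. By (1), $\Delta(0,u)\le G\|u\|$, so $(0,d_0)$ is a $G$-anchor. By Lemma 1, the output after $K$ stages has gap at most $5\cdot2^{-K}GD$. The logarithms in Lemma 1 telescope to at most $m$. So these stages take at most

$$C_1\Big(4^K\big(1+m/c^2\big)+m\Big) \tag{8}$$

calls, for an absolute constant $C_1$.

For $2\le c<243$, use Probe with $\eta=1/2$ and $\sigma=0$, starting from $d=d_0$ and output $0$. In stage $k=1,2,\dots$, call $\mathrm{Probe}(d,2^{-k}G)$ until it returns a point, multiplying $d$ by $3/2$ after each "grow". By Lemma 2 the method is $2$-safe, there are $O(m)$ answers "grow" in total, and the gap after $K$ stages is at most $2\cdot2^{-K}GD$. The cost is $O(4^Km)$, which is again of the form (8) because $c$ is bounded.

Now let $n\ge2C_1m$, and let $K$ be the number of stages completed after $n$ calls. Stage $K+1$ is unfinished, so (8) gives $n/2\le4C_14^K(1+m/c^2)$. Solving for $2^{-K}$ proves the theorem. ∎

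### A.5 Sprint analysis

**Lemma 3.** *Let $\eta\le1/80$ and $1+11\eta\le c$. Suppose $y$ is $(\varepsilon,d)$-good, $d\le D$ and $\|y\|\le\eta d$. With probability at least $1-4e^{-L}$, and surely if $\sigma=0$, Sprint stays in the ball of radius $cD$ and returns $r\le(1+10\eta)D$ such that*
$$f(y)-f(u)\le(1-\eta)\varepsilon\|u\|\qquad\text{whenever }\|u\|\ge r/\eta .$$

*Proof.* Let $r_t\ge d$ be the radius used at step $t$, and put $a_t=-\langle g_t,w_t\rangle$. Goodness of $y$, applied at $x_t$ and at $x_*$, gives

$$r_ta_t\le f(y)-f(x_t)\le\min\{(1+\eta)\varepsilon r_t,\ \varepsilon D\}. \tag{9}$$

Step $t$ adds $a_t-\tau-\langle\xi_t,w_t\rangle$ to $S$. Call a maximal run of steps with the same radius a *block*.

*Safety.* Consider the first block, if any, with radius at least $D/(1-8\eta)$. Its radius is at most $(1+\eta)D/(1-8\eta)\le(1+10\eta)D$. So all queries up to the end of this block have norm at most $(1+11\eta)D\le cD$.

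The block starts at a stopping time with $S=0$. Within it, (9) gives $a_t-\tau\le-\eta\varepsilon$. Apply Proposition 2(a) from that time, to $-w_t$ and with $\eta\varepsilon$ in place of $\alpha$. With probability at least $1-e^{-L}$, $S$ never exceeds $\Lambda$, and the radius never grows again. Then $j$ is bounded, so Sprint stops at some time $T$.

*Accuracy.* Assume also the event of Proposition 2(b). Suppose some $u$ has $\|u\|\ge r/\eta$ and $f(y)-f(u)>(1-\eta)\varepsilon\|u\|$. Put
$$U=(1+\eta)\|u\|,\qquad w_*=\frac{u-y}U,\qquad b_t=(1+\eta)\varepsilon-a_t .$$
Then $\|w_*\|\le1$, $r_t/U\le1/2$ and $b_t\ge0$. Convexity and (9) give
$$U\langle g_t,w_*\rangle+r_ta_t=\langle g_t,u-x_t\rangle\le f(u)-f(x_t)<-(1-\eta)\varepsilon\|u\|+(1+\eta)\varepsilon r_t .$$
Hence $\langle g_t,w_*\rangle<-(1-2\eta)\varepsilon+b_t/2$, which means
$$\langle g_t,w_t-w_*\rangle>b_t/2-3\eta\varepsilon .$$

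Propositions 1 and 2(b) bound the sum of the left sides by $6\alpha T$. Therefore $\sum b_t<(6\eta\varepsilon+12\alpha)T$. The increments of $S$ then have total
$$\sum_{t\le T}\big(8\eta\varepsilon-b_t-\langle\xi_t,w_t\rangle\big)>(2\eta\varepsilon-14\alpha)T\ge\eta\varepsilon T .$$

Each increment is at most $8\eta\varepsilon+\sigma$. So each of the at most $j+1$ blocks contributes at most $\Lambda+8\eta\varepsilon+\sigma=\eta\varepsilon M$. Thus $T<(j+1)M$, contradicting the stopping rule. ∎

### A.6 Proof of Theorem 3

Stage $k$ makes at most $2J$ calls to Probe and one to Sprint. Given that earlier calls succeeded, the probability that a conclusion of Lemma 2 or 3 fails in this stage is at most $10Je^{-L_k}=\beta e^{-(K-k)}$. These probabilities sum to at most $\beta$. Assume that no failure occurs.

We prove by induction that, at the start of stage $k$,
$$d\le D,\qquad\|y\|\le2d,\qquad y\text{ is }(\varepsilon_k,d)\text{-good}.$$
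This holds for $k=0$ by (1). Goodness is preserved when $d$ increases. Every increase keeps $d\le D$, by Lemmas 2 and 3. If a Probe returns a point, the claim for $k+1$ follows from Lemma 2.

Suppose no Probe does. Step 1 multiplies $d$ by at least $2/\eta$, so $\|y\|\le\eta d$ and Lemma 3 applies. After step 3 we have $d\ge r/\eta$. Thus $f(y)-f(u)\le\varepsilon_{k+1}\|u\|$ whenever $\|u\|\ge d$.

If $\|u\|<d$, the segment from $u$ to $x_*$ contains a point $v$ with $\|v\|=d$, and $f(v)\le f(u)$ by convexity. So $f(y)-f(u)\le\varepsilon_{k+1}d$. Hence $y$ is $(\varepsilon_{k+1},d)$-good, which completes the induction.

At the end, $f(y)-f_*\le\varepsilon_KD\le\varepsilon D$. All queries lie in the ball of radius $cD$, and $y$ is either $0$ or an average of queries.

It remains to count calls. Let $d_k$ be the value of $d$ at the start of stage $k$. In that stage, Sprint has $j\le\log_{1+\eta}(2d_{k+1}/d_k)$ and $M\le C_c(1+\sigma^2L_k/\varepsilon_k^2)$. The stage therefore costs at most
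$$C_c\left(\frac{G^2+\sigma^2L_k}{\varepsilon_k^2}+\Big(1+\frac{\sigma^2L_k}{\varepsilon_k^2}\Big)\log\frac{d_{k+1}}{d_k}\right).$$
For $k<K$ we have $\varepsilon_k>\varepsilon(1-\eta)^{-(K-1-k)}$. Hence $\sum_k\varepsilon_k^{-2}\le C_c\varepsilon^{-2}$ and $\sum_kL_k\varepsilon_k^{-2}\le C_c\varepsilon^{-2}\log(1/\beta)$. The logarithms telescope, which gives the stated bound.

When $\sigma=0$, neither subroutine depends on $L$. The stages then do not depend on $\varepsilon$ or $\beta$, and the bound holds for every $\varepsilon$ along a single run. Inverting it gives the last claim. ∎

### A.7 Prodigy on games

We use the notation of the Dual Averaging version of Prodigy:
$$s_{t+1}=\sum_{k\le t}d_k^2g_k,\qquad \gamma_{t+1}^{-2}=d_{t+1}^2G^2+\sum_{k\le t}d_k^2\|g_k\|^2,\qquad x_{t+1}=-\gamma_{t+1}s_{t+1}.$$
Put $E_t=\sum_{k\le t}\gamma_kd_k^4\|g_k\|^2$. The Dual Averaging analysis of Mishchenko and Defazio (2024, Appendix A) shows, using only $\|g_k\|\le G$, that
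$$\|s_{t+1}\|\le\frac{2d_{t+1}}{\gamma_{t+1}}+\frac{E_t}{2d_{t+1}},\qquad \sum_{k\le t}d_k^2\langle g_k,x_k\rangle\le\frac{E_t}2,\qquad E_t\le\frac{2d_{t+1}^2}{\gamma_{t+1}} .$$
Their proof that $d_k\le D$ needs only $\langle g_k,x_k-x_*\rangle\ge0$, which holds by (1). It follows that $\|x_{t+1}\|\le3d_{t+1}\le3D$.

For $\|u\|\le2D$, the same inequalities give $\sum_{k\le t} d_k^2\langle g_k,x_k-u\rangle\le7Dd_{t+1}/\gamma_{t+1}$. So the $d_k^2$-weighted average has gap at most $7GDa_t\sqrt{1+a_t^2}$, where $a_t=d_{t+1}/(\sum_{k\le t}d_k^2)^{1/2}$. Their Lemma 1 gives $\min_{t<n}a_t\le4\sqrt{m/n}$ for $n\ge2m$. At the minimizing $t$, the gap is $O(GD\sqrt{m/n})$.

## Appendix B: Lower Complexity Theory

### B.1 Proof of Theorem 2

By scaling, take $G=\sqrt2$. Write $x=(s,z)\in\mathbb R\times\mathbb R^{2n}$, and put
$$R=\rho d_0,\qquad\delta=\min\Big\{1,\frac3{4c}\sqrt{\frac Jn}\Big\}.$$
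We may assume that the method never repeats a query.

**A game with a distant solution.** At the $k$-th query $x_k=(s_k,z_k)$, choose a unit vector $v_k$ orthogonal to $z_1,\dots,z_k$ and $v_1,\dots,v_{k-1}$. Let $i(k)$ maximize $\langle v_i,z_k\rangle$ over $i\le k$. Return the value $\delta|s_k-R|-\delta R-\langle v_{i(k)},z_k\rangle$ and the gradient $\big(\delta\operatorname{sign}(s_k-R),\,v_{i(k)}\big)$. After $n$ queries, define
$$h(z)=\max\Big\{0,\max_{i\le n}\langle v_i,z\rangle\Big\},\qquad\Phi_{\rm far}(s,z)=\delta|s-R|-\delta R-h(z).$$

Since $\langle v_i,z_k\rangle=0$ for $i\ge k$, we have $h(z_k)=\langle v_{i(k)},z_k\rangle$. So every answer is correct for $\Phi_{\rm far}$. Its nearest saddle point is $(R,0)$, and $D=R$. If the output $\hat x=(\hat s,\hat z)$ has $\hat s\le R/2$, then
$$\operatorname{gap}(\hat x)\ge\Delta\big(\hat x,(R,0)\big)=\delta|\hat s-R|+h(\hat z)\ge\delta R/2,$$
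which is the claimed bound. Assume from now on that $\hat s>R/2$.

**A scale that was not ruled out.** For $j=1,\dots,J$, let $D_j=2^jd_0$, so that $cD_j\le R/2$. Define
$$t_{ij}=\max\big\{|s_k|:\ i(k)=i,\ \|x_k\|\le cD_j\big\},\qquad u_j=\delta\sum_it_{ij}v_i,$$
where an empty maximum is $0$. The $v_i$ are orthonormal, so summing a geometric series gives
$$\sum_{j=1}^J\frac{\|u_j\|^2}{D_j^2}\le\delta^2\sum_{k=1}^n\ \sum_{j:\,cD_j\ge|s_k|}\frac{s_k^2}{D_j^2}\le\frac43c^2\delta^2n\le\frac34J .$$
Fix $j$ with $\|u_j\|^2\le\frac34D_j^2$, and write $u=u_j$.

**A game with a nearby solution.** Define
$$\Phi_{\rm near}(s,z)=\max_{\mu\in[0,1]}\Big[-\delta s+\mu\delta(s-d_0)-h(z+\mu u)\Big].$$
This function is convex in $s$, as a maximum of affine functions. It is concave in $z$, because the bracket is jointly concave in $(\mu,z)$ for fixed $s$. It is $\sqrt2$-Lipschitz.

Using $h\ge0$ on the left and $\mu=1$ on the right, we get
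$$\Phi_{\rm near}(d_0,z)\le-\delta d_0\le\Phi_{\rm near}(s,-u)\qquad\text{for all }s,z .$$
Thus $(d_0,-u)$ is a saddle point, and this game has $D^2\le d_0^2+\frac34D_j^2\le D_j^2$.

Since $\langle v_i,u\rangle\ge0$ for all $i$, the value $h(z+\mu u)$ is nondecreasing in $\mu$. For $s\le d_0$ the maximum is therefore attained at $\mu=0$, and $\Phi_{\rm near}$ is strictly decreasing in $s$ there. So every saddle point has $s\ge d_0$, and $d_0\le D\le D_j\le\rho d_0$.

**The two games give the same reliable answers.** Consider a query with $\|x_k\|\le cD$, and put $i=i(k)$. Then $s_k<R$, so the oracle returned the value $-\delta s_k-h(z_k)$ and the gradient $(-\delta,v_i)$. Also $\langle v_i,u\rangle=\delta t_{ij}\ge\delta|s_k|$. Using $h\ge\langle v_i,\cdot\rangle$ for the first inequality below and $\mu=0$ for the second,
$$\Phi_{\rm near}(s_k,z)\le-\delta s_k-\langle v_i,z\rangle\quad\text{for all }z,\qquad\Phi_{\rm near}(s,z_k)\ge-\delta s-h(z_k)\quad\text{for all }s .$$
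The two bounds agree at $(s_k,z_k)$. So the returned value and gradient are correct for $\Phi_{\rm near}$.

The entire transcript is therefore that of a $c$-local oracle for $\Phi_{\rm near}$. On this game the method produces the same output, and $\|\hat x\|>R/2\ge cD$. ∎

### B.2 Proof of Corollary 1

We also need the classical bound for known $D$ (Nemirovski and Yudin, 1983). We recall a proof that covers randomized methods and unbounded queries.

**Proposition 3.** *Fix $D>0$. For any method making $n$ calls, there is a convex $G$-Lipschitz $f$ with solution distance $D$, and an exact oracle, such that $f(\hat x)-f_*\ge GD/(2\sqrt{n+1})$ with probability at least $1/2$.*

*Proof.* Let $P=4(n+1)$ and draw independent uniform signs $\zeta_1,\dots,\zeta_P$. Put
$$f(x)=G\max\Big\{-D/\sqrt P,\ \max_i\zeta_ix^{(i)}\Big\}.$$
Its nearest minimizer has norm $D$. Treat the output as one more query.

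At each query, the oracle scans the coordinates in decreasing order of $|x^{(i)}|$ and stops at the first with $\zeta_ix^{(i)}\ge0$. The scanned signs determine the value and a subgradient. Each sign seen for the first time stops the scan with probability at least $1/2$. So the expected total number of signs revealed is at most $2(n+1)=P/2$.

If $f(\hat x)<0$, all $P$ signs have been revealed. By Markov's inequality this has probability at most $1/2$. Some fixed choice of signs therefore satisfies the claim. ∎

The upper bound in Corollary 1 is Theorem 1. For the lower bound, put $\bar m=\log_{2+}\rho$. If $\bar m\le16$ or $c\ge\sqrt{\bar m}$, then $1+\sqrt{\bar m}/c\le3$, and Proposition 3 suffices. Otherwise
$$J\ge\bar m-3-\tfrac12\log_2\bar m\ge\bar m/2 .$$
Since $n\ge \bar m\ge J$, Theorem 2 gives a lower bound of order $\sqrt{\bar m}/(c\sqrt n)$, which is the dominant term in this case. ∎

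### B.3 Proof of Theorem 4

Proposition 3 gives $n+1\ge G^2/(4\varepsilon^2)$. Since $\varepsilon\le G/3$, this yields the first term.

For the second term, let $J=\lfloor\log\rho/\log(2c)\rfloor$, which we may assume is at least $1$. On the real line define
$$D_j=(2c)^jd_0,\qquad f_j(x)=3\varepsilon|x-D_j|,\qquad j=0,\dots,J .$$
The intervals $I_j=[D_j,cD_j]$ for $j<J$ are disjoint.

Oracle $J$ answers with mean $-3\varepsilon$ for $x<D_J$ and mean $3\varepsilon$ otherwise. For $j<J$, oracle $j$ copies oracle $J$ outside $I_j$ and answers with mean $3\varepsilon$ on $I_j$. Its mean is a subgradient of $f_j$ on all of $[-cD_j,cD_j]$, as Assumption 2 requires.

Let $\mathbb P_j$ be the law of the run with oracle $j$, and let $A=\{\hat x>D_J/2\}$. Success on $f_J$ requires $|\hat x-D_J|\le D_J/3$. Success on $f_j$ for $j<J$ requires $\hat x\le cD_j\le D_J/2$. Hence
$$\mathbb P_J(A)\ge1-\beta,\qquad\mathbb P_j(A)\le\beta\quad(j<J).$$
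Let $N_j$ count the queries in $I_j$. Then $\sum_{j<J}\mathbb E_JN_j\le n$.

First take noiseless answers, which are allowed for every $\sigma$. The runs with oracles $j$ and $J$ coincide until $I_j$ is queried. So $\mathbb E_JN_j\ge1-2\beta$, and $n\ge3J/4$.

If $\sigma\ge12\varepsilon$, let the answers instead be $\pm\sigma/2$, drawn afresh at each call with the stated means. The noise is at most $\sigma/2+3\varepsilon\le\sigma$. With $a=6\varepsilon/\sigma\le1/2$, the relative entropy between the two answer laws on $I_j$ is $a\log\frac{1+a}{1-a}\le4a^2$. Outside $I_j$ it is zero. The chain rule and the data-processing inequality for the event $A$ give
$$\frac{144\varepsilon^2}{\sigma^2}\,\mathbb E_JN_j\ \ge\ \mathrm{KL}(\mathbb P_J\,\|\,\mathbb P_j)\ \ge\ (1-2\beta)\log\frac{1-\beta}\beta\ \ge\ \frac12\log\frac1\beta .$$
Summing over $j<J$ gives $n\ge J\sigma^2\log(1/\beta)/(288\varepsilon^2)$. Averaging the three lower bounds proves the theorem. ∎
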